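# Twist Kripke models for deontic *LFI*s

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaz and Coniglio characterized seven deontic Logics of Formal Inconsistency (*LFI*s) and the hierarchy $C^D_n$ by nondeterministic Kripke models. We ask whether nondeterminism is still needed once possible worlds are present. We consider finite-valued deterministic semantics in which variables receive arbitrary values, connectives are definable by classical modal formulas, and the positive connectives and obligation keep their usual truth conditions. We prove that each of these logics has such a semantics on serial frames with four truth values, and none with fewer. The modal depth of the four-valued operations depends on the logic; with more values, depth one suffices. Among the fifteen frame classes of the modal cube, nondeterminism can be eliminated with finitely many values exactly for those of $KD$, $KT$, $KDB$ and $KTB$.

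**Keywords:** Deontic logic; paraconsistent logic; swap structures; twist structures.

## 1 Introduction

Paraconsistent deontic logic began with the system $C^D_1$ of da Costa and Carnielli [9], in which conflicting obligations do not make everything obligatory. Vaz and Coniglio [16] recently extended it to a hierarchy $C^D_n$. They characterized the hierarchy, together with seven deontic *LFI*s, by *swap Kripke models*. In such a model, each world chooses the value of a compound formula from a set of permitted values. For $C^D_n$ there are $n+2$ values, and the choices are subject to further restrictions.

Both features come from the propositional level. Mortensen [13] showed that $C_1$ has no nontrivial quotient algebra. Avron [1, Theorem 11] showed that it has no finite characteristic nondeterministic matrix, which led Coniglio and Toledo [8] to restricted valuations. Coniglio, Figallo-Orellano and Golzio [6] describe swap structures as nondeterministic twist structures, and recover determinism by passing to the stronger logic $J_3$.

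Deterministic possible-worlds semantics are known for other paraconsistent logics. They exist for systems with the replacement property, as in Marcos [12], Avron and Zamansky [2], and Carnielli, Coniglio and Fuenmayor [3] (see also [7]). They also exist over a truth-functional base, as in Odintsov and Wansing [14]. The systems of [16] are of neither kind, and the recent neighborhood semantics of Vaz and Skurt [17] for related systems is again nondeterministic. The general conservative translations of Jeřábek [11] do not supply a deterministic semantics either, since they need not be compositional.

The propositional impossibility results leave a question open. A deontic model already contains other worlds, which a connective could consult instead of making a choice. *Can these worlds do all the work of the nondeterminism?* We show that they can, and that one bit besides the truth bit is necessary and sufficient, at every level of the hierarchy. In particular, $C^D_n$ has a faithful compositional translation into pairs of formulas of Standard Deontic Logic ($SDL$). To our knowledge, no finite-valued deterministic Kripke semantics was known for any of the systems of [16]. The deontic axiom is essential: without seriality, no finite number of values suffices.

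Section 2 recalls the systems and makes the question precise. Section 3 gives a deterministic semantics that consults only immediate successors, and Section 4 gives the four-valued one. Section 5 proves that four is optimal and settles the question across the modal cube.

## 2 The deontic systems and their models

Throughout, $\mathbf L$ is one of $DmbC$, $DmbCciw$, $DmbCci$, $DbC$, $DCi$, $DmbCcl$, $DCila$, or $C^D_n$ for some $n\geq1$. For the first seven we put $n=1$ and use the signature $\Sigma=\{\land,\lor,\to,\neg,\mathsf O,\circ\}$. For $C^D_n$ we omit $\circ$. The symbol $\#$ ranges over $\land,\lor,\to$. We write $\alpha^0=\alpha$ and $\alpha^{k+1}=\neg(\alpha^k\land\neg\alpha^k)$.

### 2.1 Swap Kripke models

The following definition collects the tables and restrictions of [16], and allows arbitrary frames.

**Definition 2.1.** Let $(W,R)$ be a frame, with a map $v_w:For(\Sigma)\to\{T,t_0,\dots,t_{n-1},F\}$ for each $w\in W$. Call $\alpha$ *true* at $w$ if $v_w(\alpha)\neq F$, *false* otherwise, and *Boolean* if $v_w(\alpha)\in\{T,F\}$. This is a *swap Kripke model* for $\mathbf L$ if, at every world:

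- **(S1)** $\land,\lor,\to$ have their classical truth conditions, and $\mathsf O\alpha$ is true iff $\alpha$ is true at all successors;
- **(S2)** $\neg\alpha$ is true iff $v_w(\alpha)\ne T$;
- **(S3)** $\circ\alpha$ is true only if $\alpha$ is Boolean, and conversely unless $\mathbf L$ is $DmbC$ or $DbC$;

and the conditions assigned to $\mathbf L$ in the table below hold, where:

- **(cf)** if $\alpha$ is Boolean, so is $\neg\alpha$;
- **(ci)** $\circ\alpha$ is Boolean;
- **(ca)** if $\alpha$ and $\beta$ are Boolean, so is $\alpha\#\beta$;
- **(co)** if $\alpha$ is Boolean, so is $\mathsf O\alpha$;
- **(cl)** if $v_w(\alpha)=t_0$ then $v_w(\alpha^1)=F$, and if $v_w(\alpha)=t_k$ with $k\ge1$ then $v_w(\alpha^1)=t_{k-1}$.

| Logic | Conditions |
|---|---|
| $DmbC$, $DmbCciw$ | none |
| $DmbCci$ | (ci) |
| $DbC$ | (cf) |
| $DCi$ | (ci), (cf) |
| $DmbCcl$ | (cl) |
| $DCila$ | (ci), (cf), (cl), (ca) |
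| $C^D_n$ | (cf), (cl), (ca), (co) |

For a class $\mathcal C$ of frames, $\Gamma\vDash^{\mathbf L}_{\mathcal C}\varphi$ means that, in every such model on a frame of $\mathcal C$, the formula $\varphi$ is true at each world where all of $\Gamma$ is true.

**Theorem 2.2** (Vaz and Coniglio [16]). If $\mathcal C$ is the class of serial frames, then $\Gamma\vdash_{\mathbf L}\varphi$ iff $\Gamma\vDash^{\mathbf L}_{\mathcal C}\varphi$.

### 2.2 Labelled models

For $n\geq2$, condition (cl) can force a compound formula to be inconsistent. We need an equivalent presentation in which one fixed choice is always permitted.

**Definition 2.3.** A *label* is a triple $(d,e,j)$ in
$$\Lambda=\{0,\dots,n\}\times\{0,\dots,n-1\}\times\{0,1\}.$$
Put $\mathbf 0=(0,0,0)$. A *labelled model* for $\mathbf L$ gives each formula $\alpha$, at each world, a classical truth value and a label $(d(\alpha),e(\alpha),j(\alpha))$. Call $\alpha$ *contradictory* if both $\alpha$ and $\neg\alpha$ are true. At every world we require:

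- **(L1)** the truth conditions (S1);
- **(L2)** $\neg\alpha$ is true iff either $\alpha$ is false, or $d(\alpha)>0$ and $e(\alpha)\in\{0,d(\neg\alpha)\}$;
- **(L3)** $\circ\alpha$ is true iff $\alpha$ is not contradictory and, in the case of $DmbC$ and $DbC$, also $j(\alpha)=0$.

We also require those of the following *rules* that correspond to the conditions of $\mathbf L$:

- **(cf′)** $d(\neg\alpha)>0$ only if $\alpha$ is true, $d(\alpha)>0$ and $e(\neg\alpha)=0$;
- **(ci′)** $d(\circ\alpha)=0$;
- **(ca′)** $d(\alpha\#\beta)>0$ only if $\alpha$ or $\beta$ is contradictory;
- **(co′)** $d(\mathsf O\alpha)>0$ only if $\alpha$ is contradictory;
- **(cl′)** $d(\alpha\land\neg\alpha)>0$ only if $0<e(\alpha\land\neg\alpha)<d(\alpha)$.

Each rule constrains the label of a compound formula, and each is satisfied when that label is $\mathbf 0$.

**Lemma 2.4.** On every frame, swap Kripke models and labelled models for $\mathbf L$ yield the same assignments of truth to formulas at worlds.

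*Proof.* We work at a fixed world. Given a swap Kripke model, put $d(\alpha)=k+1$ if $\alpha$ has value $t_k$, and $d(\alpha)=0$ if $\alpha$ is Boolean. Put $e(\beta\land\neg\beta)=d(\beta)-1$ when $d(\beta)\ge2$, and $e=0$ in all other cases. Put $j(\alpha)=1$ iff $\circ\in\Sigma$ and $\circ\alpha$ is false.

A nonzero $e$ occurs only for $C^D_n$ with $n\ge2$, and then (cl) gives $e(\alpha)=d(\neg\alpha)$. Hence (L2) reduces to (S2). For (cl′), suppose $d(\alpha\land\neg\alpha)>0$. Then $\alpha$ is contradictory and $\alpha^1$ is true, so $d(\alpha)\ge2$ by (cl), and the inequalities follow. The other requirements are immediate.

Conversely, take a labelled model. By (L2), contradictory formulas have $d>0$.

**Fact.** If $\mathbf L$ has (cl), $\alpha$ is contradictory and $\alpha^1$ is true, then $\alpha^1$ is contradictory and $d(\alpha^1)<d(\alpha)$.

Indeed, $\gamma=\alpha\land\neg\alpha$ is contradictory, so $0<e(\gamma)<d(\alpha)$. Thus $n\geq2$, and $\mathbf L$ has (cf). Applying (L2) to $\gamma$ gives $d(\alpha^1)=e(\gamma)>0$. Now (cf′) gives $e(\alpha^1)=0$, so $\neg\alpha^1$ is true by (L2). This proves the Fact.

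Give each non-contradictory formula the value $T$ or $F$ according to its truth. If $\mathbf L$ lacks (cl), give each contradictory formula the value $t_0$. If $\mathbf L$ has (cl) and $\alpha$ is contradictory, the Fact and $d(\alpha)\le n$ yield a least $k<n$ with $\alpha^{k+1}$ false. Give $\alpha$ the value $t_k$.

Then (S1)–(S3) hold, and (cl) follows from the Fact and $(\alpha^1)^k=\alpha^{k+1}$. For (cf), if $\neg\alpha$ is contradictory, then $\alpha$ is true by (cf′), hence contradictory. Conditions (ci), (ca) and (co) follow directly from their rules. ∎

Recall that $\pi:(W',R')\to(W,R)$ is a *bounded morphism* if it maps the successors of each $w'$ onto the successors of $\pi(w')$. Pulling a labelled model back along $\pi$ gives a labelled model, since only the truth condition for $\mathsf O$ mentions the relation.

### 2.3 Kripke matrices

**Definition 2.5.** Let $V$ be a finite set. An $m$-ary *local operation* $f$ gives, for each frame $(W,R)$, a function $(V^W)^m\to V^W$, subject to the following requirement. For each $a\in V$, one formula of classical modal logic, whose atoms are the statements "$x_i$ has value $b$", defines on all frames the set where $f(x_1,\dots,x_m)$ has value $a$. The *depth* of $f$ is the maximum modal depth of these formulas.

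A *Kripke matrix* $M$ consists of a finite set $V$, a nonempty proper subset $D$ of *designated* values, and a local operation $f_c$ for each $c\in\Sigma$. A map $x\in V^W$ is *true* at $w$ if $x(w)\in D$. We require $f_\land,f_\lor,f_\to,f_{\mathsf O}$ to satisfy (S1).

An *$M$-model* is a frame with an arbitrary map $W\to V$ for each propositional variable. The operations then determine the value of every formula at every world. The relation $\vDash^M_{\mathcal C}$ is defined as before.

**Remark 2.6.** In both constructions below, a map $x\in V^W$ will also have a label at each world. We call $x$ contradictory at $w$ if $x$ and $f_\neg(x)$ are both true there. Then (L1)–(L3) and the rules make sense for maps in place of formulas. Neither (L2) nor (cf′) mentions contradictoriness, so we define $f_\neg$ first and may use it in the other operations.

Rule (cl′) refers to the shape of a conjunction, which an operation cannot see. Each construction therefore specifies a test that decides when this rule is imposed, if $\mathbf L$ has it.

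## 3 Deterministic models of depth one

The idea is to let a world store its choices in its successors. Each successor is addressed by a pair of formulas and holds the choices for their compounds. An operation looks up the stored choice and accepts it if the rules permit.

**Definition 3.1.** A value of the Kripke matrix $M^1_{\mathbf L}$ consists of a truth bit, a label, three *address bits* $a_1,a_2,a_3$, a *level* in $\mathbb Z_3$, and a *table* $\Sigma\to\Lambda\times\{0,1\}^2$. It is designated iff its truth bit is $1$.

Let $c\in\Sigma$ have arguments $x,y$, where $y=x$ if $c$ is unary. The value of $f_c(x,y)$ at $w$ is computed as follows.

1. Its level and table are those of $x(w)$. Its bit $a_3$ is $a_1(x(w))$ if $c=\neg$, and $0$ otherwise.
2. A successor $u$ of $w$ is a *match* if $a_1(x(u))=a_2(y(u))=1$ and the level of $x(u)$ is that of $x(w)$ plus one. If there are matches, and the tables of $x(u)$ at all matches have the same entry at $c$, that entry is the *proposal*. Otherwise the proposal is $(\mathbf0,0,0)$.
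3. Its bits $a_1,a_2$ are the proposed bits. Its label is the proposed label if this obeys the rules for $c$, and $\mathbf0$ otherwise. Rule (cl′) is imposed iff $c=\land$ and $a_1(x(u))=a_3(y(u))$ for all successors $u$ of $w$.
4. Its truth bit is given by (L1)–(L3).

The result depends only on $x(w)$, $y(w)$ and the set $\{(x(u),y(u)):wRu\}$. So these are local operations of depth one.

**Theorem 3.2** (Soundness w.r.t. $M^1_{\mathbf L}$). For every class $\mathcal C$ of frames, $\Gamma\vDash^{\mathbf L}_{\mathcal C}\varphi$ implies $\Gamma\vDash^{M^1_{\mathbf L}}_{\mathcal C}\varphi$.

*Proof.* In an $M^1_{\mathbf L}$-model, the bit $a_3$ of $\neg\alpha$ equals the bit $a_1$ of $\alpha$ everywhere. So the test for (cl′) succeeds on each formula $\alpha\land\neg\alpha$. By steps 3 and 4, the truth bits and labels form a labelled model. Apply Lemma 2.4. ∎

**Theorem 3.3** (Completeness w.r.t. $M^1_{\mathbf L}$). The converse holds when $\mathcal C$ is the class of serial frames, of reflexive frames, of serial symmetric frames, or of reflexive symmetric frames.

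*Proof.* By Lemma 2.4, we may start from a labelled countermodel on $(W,R)\in\mathcal C$. Let $W'$ be the forest of nonempty sequences
$$s=(w_0,\delta_0,\varepsilon_0)\cdots(w_k,\delta_k,\varepsilon_k),$$
where $w_iRw_{i+1}$ and the $\delta_i,\varepsilon_i$ are arbitrary formulas. Write $(\pi(s),\delta(s),\varepsilon(s))$ for the last triple. Put $sR's'$ iff $\pi(s)R\pi(s')$ and $s'$ is a child of $s$, the parent of $s$, or $s$ itself. Then $\pi$ is a surjective bounded morphism. The relation $R'$ is serial, and it is reflexive or symmetric whenever $R$ is.

For each formula $\gamma$, define $x_\gamma(s)$ as follows:

- its truth bit and label are those of $\gamma$ at $\pi(s)$;
- its bits $a_1,a_2,a_3$ say, respectively, whether $\gamma=\delta(s)$, $\gamma=\varepsilon(s)$, $\gamma=\neg\delta(s)$;
- its level is $k \bmod 3$;
- if $s$ has a parent $r$, its table sends $c$ to the label and the bits $a_1,a_2$ of $x_{c(\delta(s),\varepsilon(s))}(r)$, where a unary $c$ ignores the second argument. At roots we use a fixed table.

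Levels and tables do not depend on $\gamma$. We check that $f_c(x_\alpha,x_\beta)=x_{c(\alpha,\beta)}$, with $\beta=\alpha$ for unary $c$. We do so first for $\neg$ and then for the other connectives.

Step 1 gives the right components. The matches of $s$ are exactly its children $u$ with $\delta(u)=\alpha$ and $\varepsilon(u)=\beta$, and such children exist by seriality. Thus the proposal consists of the right label and bits. The test for (cl′) succeeds iff $\beta=\neg\alpha$, as one sees from a child with $\delta(u)=\alpha$. Since the pullback along $\pi$ is a labelled model, step 3 accepts the label and step 4 gives the right truth bit.

Hence, in the model that assigns $x_p$ to each variable $p$, every $\gamma$ denotes $x_\gamma$. This is a countermodel on a frame of $\mathcal C$. ∎

## 4 The four-valued case: twist Kripke models

We now compress everything except truth into one bit. There are two difficulties. First, the worlds used for coding are visible to $\mathsf O$, so each of them must itself carry correct labels for all formulas. Second, a label will be spread over many worlds, yet an operation must be able to cancel a forbidden label on an arbitrary frame. Kernels of directed graphs solve both problems.

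For $H\subseteq W$, let $\Diamond H$ be the set of worlds with a successor in $H$. Call $w$ *faulty* for $H$ if
$$w\in H\iff w\in\Diamond H.$$
A set with no faulty world is a *kernel*. We write $\triangle$ for symmetric difference. "Within $N$ steps of $w$" means reachable from $w$ by a directed path of length at most $N$, possibly $0$.

### 4.1 Coding labels by kernels

We shall recognize different kinds of edges by the lengths of certain paths. Devices of this sort are familiar from Thomason's simulations [15] and from one-variable reductions such as Halpern's [10].

**Definition 4.1.** The *roles* are:

- the symbol $\mathrm{self}$;
- the pairs $(c,i)$, where $c\in\Sigma$ and $i$ is an argument position of $c$;
- the pairs $(i,\lambda)$, where $i\in\{1,2\}$ and $\lambda\in\Lambda$.

Identify the roles with distinct integers $k\ge4$, and let $N$ be the largest of these plus $7$. For a role $k$, let $\langle k\rangle H$ be the set of worlds $w$ that start a path $wRw_1R\cdots Rw_{k+5}$ such that the characteristic function of $H$ on $w_1,\dots,w_{k+5}$ spells
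$$0\,1\,0^k\,1\,0\,0.$$
For $c$ of arity $m$, put
$$g_c(H_1,\dots,H_m)=H_1\;\triangle\;\langle\mathrm{self}\rangle H_1\;\triangle\;\bigcap_{i=1}^m\langle c,i\rangle H_i .$$
The *raw label* $\rho_H(w)$ is the unique $\lambda$ such that
$$w\in\Diamond\langle1,\lambda\rangle H\;\cup\;\Diamond\Diamond\langle2,\lambda\rangle H,$$
and is $\mathbf0$ if there is no unique such $\lambda$.

Observe that $\rho_H(w)$ depends on $H$ only within $N$ steps of $w$.

**Lemma 4.2.** Let $(W,R)$ be serial, and let a map $\lambda_\alpha:W\to\Lambda$ be given for each formula $\alpha$. There are a serial frame $(W',R')$, a surjective bounded morphism $\pi:W'\to W$ and kernels $H_\alpha\subseteq W'$ such that:

1. $g_c(H_{\alpha_1},\dots,H_{\alpha_m})=H_{c(\alpha_1,\dots,\alpha_m)}$;
2. $\rho_{H_\alpha}(w')=\lambda_\alpha(\pi(w'))$ for all $w'\in W'$;
3. if $\alpha\ne\beta$, then $H_\alpha$ and $H_\beta$ differ within $N$ steps of every world.

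*Proof.* We first build a directed graph $G$. It has a node $\star$ and, for each formula $\delta$, two nodes $\delta^+,\delta^-$ with edges in both directions between them. The *links* are the following triples (source, role, formula):

- $(\star,(i,\lambda),\delta)$, for all $i,\lambda,\delta$;
- $(\delta^\pm,\mathrm{self},\delta)$, for all $\delta$ and both signs;
- $(\delta^\pm,(c,i),\delta_i)$, for $\delta=c(\delta_1,\dots,\delta_m)$, $1\le i\le m$, and both signs.

For each link $(s,k,\delta)$, add a path from $s$ to $\delta^-$ through $k+4$ new nodes, marked $0\,1\,0^k\,1\,0$ in order. Call the two nodes marked $1$ its *head* and its *tail*, respectively. Finally, add an edge from every node marked $0$ to $\star$.

Let $J_\alpha$ consist of $\star$, all heads and tails, $\alpha^+$, and the nodes $\delta^-$ with $\delta\ne\alpha$. This is a kernel of $G$, for the following reasons:

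- Nodes marked $0$ lie outside it and see $\star$.
- Heads, tails and $\star$ see only nodes marked $0$.
- A node $\delta^\pm$ sees only its partner and nodes marked $0$, and exactly one of the two partners is in $J_\alpha$.

**Fact.** For a role $k$, a path $g\to g_1\to\cdots\to g_{k+5}$ in $G$ spells $010^k100$ on $g_1,\dots,g_{k+5}$ with respect to $J_\alpha$ iff it is the path of a link $(g,k,\alpha)$.

The path of such a link does spell this word. For the converse, note that all successors of the first new node of a link are in $J_\alpha$. Consequently, along any path:

- $\star$ is followed by at most one consecutive $0$;
- a node $\delta^\pm\in J_\alpha$ is followed by at most two, namely its partner and the first new node of a link;
- a tail is followed by at most three, namely the last new node of its link, a node $\delta^-$, and the first new node of a link.

Since $k\geq4$, the node $g_2$ must be the head of a link $(s,k',\delta)$. A head and the node before it have unique predecessors, so $g=s$. The nodes $g_3,\dots,g_{k+2}$ lie in the middle run of this link, so $g_{k+3}$ is its tail or $\star$. It is followed by two zeros, so it is the tail, and $k'=k$. Finally, $g_{k+5}$ is $\delta^-$ or $\star$ and lies outside $J_\alpha$. Hence $g_{k+5}=\delta^-$ and $\delta=\alpha$. This proves the Fact.

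Let $U$ be the set of nonempty finite $R$-paths. For $u\in U$, let $u[-i]$ be the world $i$ steps before the end of $u$, or its first world if $u$ is too short. Call the link $(\star,(i,\lambda),\delta)$ *open at $u$* if $\lambda=\lambda_\delta(u[-i])$. All other links are open at every $u$.

Put $W'=U\times G$. Let $(u,g)R'(u',g')$ hold iff:

- $u'$ extends $u$ by one step;
- $g\to g'$ in $G$;
- if $g'$ is the first new node of a link, that link is open at $u$.

Let $\pi(u,g)$ be the last world of $u$. At each $u$, every node of $G$ has a permitted outgoing edge. So $\pi$ is a surjective bounded morphism and $R'$ is serial.

Put $H_\alpha=U\times J_\alpha$. This is a kernel, because $R$ is serial and only edges leaving $\star\in J_\alpha$ are ever omitted. By the Fact,
$$(u,g)\in\langle k\rangle H_\alpha\iff (g,k,\alpha)\text{ is a link open at }u.\tag{$*$}$$

*Item 1.* Put $A_\alpha=U\times\{\alpha^+,\alpha^-\}$ and $\gamma=c(\alpha_1,\dots,\alpha_m)$. By $(*)$, we have $\langle\mathrm{self}\rangle H_\alpha=A_\alpha$ and $\bigcap_i\langle c,i\rangle H_{\alpha_i}=A_\gamma$. The set $H_\alpha\triangle A_\alpha$ does not depend on $\alpha$. Hence $H_{\alpha_1}\triangle A_{\alpha_1}\triangle A_\gamma=H_\gamma$.

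*Item 2.* If $(u,g)\in\Diamond^i\langle i,\lambda\rangle H_\alpha$, then $(\star,(i,\lambda),\alpha)$ is open at an $i$-step extension of $u$. So $\lambda=\lambda_\alpha(\pi(u,g))$. Conversely, $(u,g)$ reaches a world $(u',\star)$ in one step if $g$ is marked $0$, and otherwise in two steps, through a node marked $0$. By $(*)$, the label $\lambda_\alpha(\pi(u,g))$ therefore does occur.

*Item 3.* Reach $\star$ in at most two steps, and then follow an open link to $\alpha^-$. This takes at most $N$ steps, and $\alpha^-\in J_\beta\setminus J_\alpha$. ∎

### 4.2 Cancelling forbidden labels

We shall trust a raw label only when no fault is near. A label can then be cancelled by creating a fault.

**Definition 4.3.** Put $\ell_H(w)=\rho_H(w)$ if no world within $N+1$ steps of $w$ is faulty for $H$, and $\ell_H(w)=\mathbf0$ otherwise. For $E\subseteq W$, put
$$H[E]=(H\setminus E)\;\cup\;\bigl(E\cap\Diamond(H\cup E)\bigr).$$

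**Lemma 4.4.** On any frame, and for any sets $H$ and $E$: if $\ell_{H[E]}(w)\neq\mathbf0$, then $w\notin E$ and $\ell_{H[E]}(w)=\rho_H(w)$.

*Proof.* We first show that each $u\in E$ is faulty for $H[E]$ or has a successor that is.

Suppose $u$ has no successor in $E$. Then $H$ and $H[E]$ agree on its successors, and $u\in H[E]$ iff $u\in\Diamond H$ iff $u\in\Diamond (H[E])$. So $u$ is faulty.

Suppose $u$ has a successor $u'\in E$, so that $u\in H[E]$. If $u'$ has no successor in $E$, then $u'$ is faulty by the first case. Otherwise $u'\in H[E]$, and $u$ is faulty.

Now let $\ell_{H[E]}(w)\ne\mathbf 0$. There is no fault within $N+1$ steps of $w$, hence no member of $E$ within $N$ steps. So $w\notin E$, and $H[E]$ agrees with $H$ within $N$ steps of $w$. Thus $\ell_{H[E]}(w)=\rho_{H[E]}(w)=\rho_H(w)$. ∎

### 4.3 Twist Kripke models for $\mathbf L$

**Definition 4.5.** The Kripke matrix $M^4_{\mathbf L}$ has the values $\{0,1\}^2$, of which $(1,0)$ and $(1,1)$ are designated. Identify a map $W\to\{0,1\}^2$ with a pair $(B,H)$ of subsets of $W$. It is true at $w$ iff $w\in B$, and its label at $w$ is $\ell_H(w)$.

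For a connective $c$ with arguments $x_i=(B_i,H_i)$:

1. Let $H=g_c(H_1,\dots,H_m)$.
2. Let $E$ be the set of worlds $w$ at which $\rho_H(w)$, taken as the label of the compound, breaks a rule for $c$. Rule (cl′) is imposed at $w$ iff $c=\land$ and $H_2$ agrees with the second component of $f_\neg(x_1)$ within $N$ steps of $w$.
3. Put $f_c(x_1,\dots,x_m)=(B,H[E])$. Here $B$ is given by (L1)–(L3), with $\ell_{H[E]}$ as the label of the compound.

We call the $M^4_{\mathbf L}$-models *twist Kripke models* for $\mathbf L$.

**Remark 4.6.** There are finitely many roles and labels, so every set above is obtained from the $B_i$ and $H_i$ by a fixed combination of Boolean operations and $\Diamond$. The operations are therefore local. As in twist structures, they are single-valued operations on pairs, although here the second coordinate is not the truth value of the negation.

**Theorem 4.7** (Soundness w.r.t. twist Kripke models). Let $\mathcal C$ be the class of serial frames. If $\Gamma\vdash_{\mathbf L}\varphi$, then $\Gamma\vDash^{M^4_{\mathbf L}}_{\mathcal C}\varphi$.

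*Proof.* Take a twist Kripke model. Its truth values and labels satisfy (L1)–(L3) by step 3. The test for (cl′) succeeds everywhere on each formula $\alpha\land\neg\alpha$. By Lemma 4.4, the label of a compound at $w$ is either $\mathbf0$, or $\rho_H(w)$ with $w\notin E$. In both cases it obeys the rules. We thus have a labelled model, and Lemma 2.4 and Theorem 2.2 apply. ∎

**Theorem 4.8** (Completeness w.r.t. twist Kripke models). Let $\mathcal C$ be the class of serial frames. If $\Gamma\vDash^{M^4_{\mathbf L}}_{\mathcal C}\varphi$, then $\Gamma\vdash_{\mathbf L}\varphi$.

*Proof.* Suppose $\Gamma\nvdash_{\mathbf L}\varphi$. Theorem 2.2 and Lemma 2.4 give a labelled countermodel on a serial frame. Apply Lemma 4.2 to its labels $\lambda_\alpha$. Let $B_\alpha$ be the preimage under $\pi$ of the set where $\alpha$ is true, and put $x_\alpha=(B_\alpha,H_\alpha)$.

Since $H_\alpha$ is a kernel, $\ell_{H_\alpha}=\rho_{H_\alpha}$. By item 2 of the lemma, the maps $x_\alpha$ therefore have exactly the truth values and labels of the pulled-back labelled model.

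Compute $f_\neg(x_\alpha)$. By item 1, the first step gives $H=H_{\neg\alpha}$. Its raw labels obey the rules, so $E=\emptyset$ and $H[E]=H_{\neg\alpha}$. By (L2), $B=B_{\neg\alpha}$. Thus $f_\neg(x_\alpha)=x_{\neg\alpha}$ for all $\alpha$.

It follows from item 3 that, at any world, the test for (cl′) succeeds on $x_\alpha,x_\beta$ iff $\beta=\neg\alpha$. So the same computation applies to every other connective, and gives
$$f_c(x_{\alpha_1},\dots,x_{\alpha_m})=x_{c(\alpha_1,\dots,\alpha_m)}.$$
Assigning $x_p$ to each variable $p$ now yields a twist Kripke countermodel on a serial frame. ∎

**Corollary 4.9.** There are maps $\tau,\sigma$ from $For(\Sigma)$ to classical modal formulas such that:

1. $\tau(p)=p$ and $\sigma(p)=p'$, where the $p'$ are distinct fresh variables;
2. for each connective $c$, the images of $c(\alpha_1,\dots,\alpha_m)$ are obtained by substituting the $\tau(\alpha_i)$ and $\sigma(\alpha_i)$ into two fixed formulas;
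3. $\tau$ commutes with $\land,\lor,\to$ and $\mathsf O$;
4. $\Gamma\vdash_{\mathbf L}\varphi$ iff $\tau[\Gamma]\vdash_{SDL}\tau(\varphi)$, for the local consequence relation of $SDL=KD$.

*Proof.* Use the modal formulas that define the two components of each $f_c$. Item 4 follows from Theorems 4.7 and 4.8 and the strong completeness of $KD$ for serial frames. ∎

**Remark 4.10.** Deleting $\mathsf O$ turns each derivation in $\mathbf L$ into one in its propositional base. So $\mathbf L$ is conservative over that base, and these results also cover $mbC$, $Cila$ and every $C_n$. There is no conflict with [1] or [13]: the algebras of maps used for completeness are infinite, and distinct formulas denote distinct elements of them.

## 5 Limits of determinization

Put $\bot_q=(q\land\neg q)\land\circ q$ if $\circ\in\Sigma$, and $\bot_q=(q\land\neg q)\land q^1\land\dots\land q^n$ otherwise. This formula is never true in a swap Kripke model. Fix a variable $p$, and put
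$$\mathsf P\gamma=\mathsf O(\gamma\to\bot_p)\to\bot_p,\qquad\theta_\alpha=\neg(p\lor\alpha).$$
The next lemma is a strong form of the failure of replacement, in the spirit of [13].

**Lemma 5.1.** For every frame and every set $S$ of formulas, there is a swap Kripke model for $\mathbf L$ on that frame in which $\theta_\alpha$ is true everywhere if $\alpha\in S$, and nowhere if $\alpha\notin S$.

*Proof.* At every world, make all variables true. Give the label $(1,0,0)$ to $p$ and to the formulas $p\lor\alpha$ with $\alpha\in S$, and give $\mathbf0$ to all other formulas. Define truth by (L1)–(L3). The only rule that needs checking is (ca′), which holds because $p$ is contradictory. By (L2), $\theta_\alpha$ is true iff $\alpha\in S$. Apply Lemma 2.4. ∎

Say that a Kripke matrix $M$ *determinizes* $\mathbf L$ over a nonempty class $\mathcal C$ if $\vDash^M_{\mathcal K}$ coincides with $\vDash^{\mathbf L}_{\mathcal C}$ for some class $\mathcal K$ of frames. We do not require $\mathcal K=\mathcal C$.

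**Remark 5.2.** In this situation, $\bot_q$ is never true in an $M$-model on $\mathcal K$. Indeed, it entails any other variable, and that variable can be made undesignated everywhere without affecting $\bot_q$.

Moreover, $M$ satisfies (S1), and variables can be made true on arbitrary sets. Hence the frames of $\mathcal K$ validate every classical modal formula valid in $\mathcal C$. Seriality, transitivity, Euclideanness, and having at most $m$ successors at each world are modally definable [4, 5]. So if all frames of $\mathcal C$ have one of these properties, so do all frames of $\mathcal K$.

**Theorem 5.3** (Optimality of four values). A Kripke matrix that determinizes $\mathbf L$ over a nonempty class has at least two designated and at least two undesignated values.

*Proof.* Let $q\ne p$. If there is just one designated value, take $\alpha=p\to p$ and $\beta=q\to q$. If there is just one undesignated value, take $\alpha=\bot_p$ and $\beta=\bot_q$. In either case $\alpha$ and $\beta$ denote the same constant map in every $M$-model on $\mathcal K$. Therefore $\theta_\alpha\vDash^M_{\mathcal K}\theta_\beta$. This contradicts Lemma 5.1 for $S=\{\alpha\}$. ∎

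**Theorem 5.4.** No Kripke matrix determinizes $\mathbf L$ over a nonempty class $\mathcal C$ in any of the following cases:

1. some frame of $\mathcal C$ is not serial;
2. all frames of $\mathcal C$ are transitive, or all are Euclidean;
3. for some finite $m$, every world of every frame of $\mathcal C$ has at most $m$ successors.

*Proof.* Suppose that $M$, with set of values $V$, does so by means of a class $\mathcal K$. We use only formulas in the variable $p$. Code the value of $p$ by $k$ classical letters, through a surjection $\{0,1\}^k\to V$. By locality, for each $\gamma$ there is a classical modal formula $\gamma^*$ in these letters that defines the set where $\gamma$ is true.

*Case 1.* At a world without successors, the value of a formula is a function of the value of $p$ there. There are finitely many functions $V\to V$. So there are $\alpha\ne\beta$ such that $\theta_\alpha$ and $\theta_\beta$ agree at all such worlds. Then $\mathsf O\bot_p,\theta_\alpha\vDash^M_{\mathcal K}\theta_\beta$. Lemma 5.1 refutes this consequence on a non-serial frame of $\mathcal C$.

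*Case 2.* By Case 1 and Remark 5.2, we may assume that $\mathcal C$ and $\mathcal K$ both consist of $KD4$-frames, or both of $KD5$-frames. We claim that, in either logic, the formulas $\Box\Diamond\psi$ in $k$ letters fall into finitely many equivalence classes. Both logics have the finite model property [5], so it suffices to consider finite models.

Call a nonempty set $C$ a *final cluster* if the set of successors of each of its members is exactly $C$. In a finite serial transitive frame, each world sees the whole of some final cluster, and it sees every final cluster reachable from it. In a serial Euclidean frame, all successors of a world lie in one final cluster. In both cases, $\Box\Diamond\psi$ holds at $w$ iff every final cluster reachable from $w$ contains a world satisfying $\psi$.

Whether a final cluster contains such a world depends only on the set of assignments to the $k$ letters that it realizes. So the truth of $\Box\Diamond\psi$ at $w$ depends only on a set of subsets of $\{0,1\}^k$. This proves the claim.

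Hence $\Box\Diamond\theta_\alpha^*$ and $\Box\Diamond\theta^*_\beta$ are equivalent for some $\alpha\ne\beta$, and so $\mathsf{OP}\theta_\alpha\vDash^M_{\mathcal K}\mathsf{OP}\theta_\beta$. Lemma 5.1 refutes this on any serial frame.

*Case 3.* Let $r$ bound the depths of the operations. Let $S_h$ be the set of formulas whose parse tree is the complete binary tree of height $h$, with $p$ at the leaves and $\land$ or $\lor$ at each inner node. It has $2^{2^h-1}$ members. For each $S\subseteq S_h$, Lemma 5.1 shows that
$$\{\theta_\alpha:\alpha\in S\}\cup\{\theta_\alpha\to\bot_p:\alpha\in S_h\setminus S\}$$
does not entail $\bot_p$. So the formulas $\theta_\alpha$, for $\alpha\in S_h$, realize $2^{|S_h|}$ truth patterns in $M$-models on $\mathcal K$.

On the other hand, each $\theta^*_\alpha$ has modal depth at most $r(h+2)$. The pattern at $w$ is thus determined by the unravelling from $w$ to that depth, labelled with the values of $p$. By Remark 5.2, this is a subtree of the full $m$-ary tree. There are at most
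$$(|V|+1)^{(m+1)^{r(h+2)}}$$
such labelled trees. For large $h$ this is less than $2^{|S_h|}$, a contradiction. ∎

**Corollary 5.5.** Let $\mathcal C$ be the frame class of one of the fifteen normal modal logics axiomatized by a subset of $\{D,T,B,4,5\}$. Some Kripke matrix determinizes $\mathbf L$ over $\mathcal C$ iff that modal logic is $KD$, $KT$, $KDB$ or $KTB$.

*Proof.* These four cases are Theorems 3.2 and 3.3. Case 1 of Theorem 5.4 excludes $K$, $KB$, $K4$, $K5$, $K45$ and $KB5$. Case 2 excludes $KD4$, $S4$, $KD5$, $KD45$ and $S5$. ∎

## 6 Concluding Remarks

For the deontic systems considered here, both the nondeterminism and the restrictions on valuations can be traded for local operations, with exactly four values needed at each level of $C^D_n$. Whether this is possible depends on the deontic base. It works over $SDL$, and it fails if one drops the deontic axiom or adds either introspection axiom.

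The trade has a cost. With a fixed number of values and a fixed depth there are only finitely many Kripke matrices, whereas the logics $C^D_n$ are pairwise distinct. So the depth must be unbounded along the hierarchy in the four-valued semantics, and the number of values must be unbounded in the semantics of depth one. Our second coordinate is a coding device, and we claim no normative reading for it.

For $KT$, $KDB$ and $KTB$ we have shown that the least number of values is finite and at least four, but we have not determined it. Reflexive frames have no kernels, so the method of Section 4 does not carry over to them directly.
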